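\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pcut}{\pi^{\mathrm{cut}}}
\newcommand{\gsmc}{\hat g_{\mathrm{SMC}}}

\title{A Coupling-Free Proof of Concentration for\\ Cut-Bayesian Sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the finite-sample concentration theorem of Mathews, Gopalan, Gattiker, Smith and Francom for sequential Monte Carlo (SMC) estimators of cut-Bayesian posterior expectations. The original argument couples the particles to independent exact samples. We replace that construction with one inequality for the resampling distributions, proved by induction, and finish with Hoeffding's lemma. The theorem is obtained with its stated constants and its stated notion of mixing time, and one of its two requirements on the number of particles turns out to be unnecessary. The same proof covers the tempered and permuted variants. A Gaussian example shows that the hypotheses of the theorem do not, in general, allow a coupling to independent samples.
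\end{abstract}

\section{Introduction}\label{sec:intro}

When a statistical model is assembled from submodels, some of them are usually trusted more than others. A cut-Bayesian posterior protects the parameters of the trusted part by holding their distribution fixed, and updates the remaining parameters conditionally on them \citep{liu2009,plummer2015}. Computing with it means sampling from many conditional posteriors. \citet{mathews2024} proposed to visit all of them in one run of an SMC sampler. Their main theorem says how many particles, Markov transitions and cut-parameter draws suffice for a given accuracy. Our objective is a simpler proof of that theorem.

The original proof builds on \citet{marion2023,marion2025}. Those papers observe that a resampled particle is a warm start for the next Markov kernel as long as the average weight is at least two thirds of its mean. They then use maximal couplings to match each generation of particles with independent draws from its target. \citet{mathews2024} import the warm-start lemma, the coupling lemma and the independence properties of the coupled variables. They show by induction that all the couplings succeed together, and then apply two concentration inequalities to the coupled variables. We keep the observation about the average weight and the idea of inducting over generations, and dispense with the rest.

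We know of no other proof of the theorem. The closest later work is \citet{lefay2026}, which extends the coupling method to waste-free SMC, using marginal couplings and a spectral gap. For standard SMC, which is the algorithm considered here, that paper restates the bound of Marion et al.\ with a $\beta$-mixing time, and notes that this is at least the usual warm mixing time. The distinction matters, as Section~\ref{sec:example} shows. A different line of work bounds mean squared errors through the stability of Feynman--Kac propagators, under other hypotheses \citep{schweizer2012}.

The proof given here:
\begin{enumerate}
\item involves only the particles that the algorithm generates, with no couplings and no conditioning on good events,
\item quotes no result about SMC and no concentration result other than Hoeffding's lemma, and
\item needs only the warm mixing time, and a number of particles that grows logarithmically rather than quadratically in the inverse accuracy.
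\end{enumerate}

Section~\ref{sec:background} describes the method and states Theorem~\ref{thm:main} and its variants. Section~\ref{sec:example} gives the Gaussian example, and Section~\ref{sec:conclusion} concludes. The whole proof is in Appendix~\ref{app:proof}, which does not depend on Section~\ref{sec:example}.

\section{Background, SMC Method, and Concentration}\label{sec:background}

We write $\mu(f)=\int f\,d\mu$, $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$ and $\|\mu-\mu'\|_{\mathrm{TV}}=\sup_A|\mu(A)-\mu'(A)|$. All functions and kernels are measurable, including in their dependence on the cut parameters.

\subsection{Cut-Bayesian Posteriors}

Let $\nu$ be the cut parameter, with fixed distribution $p_\nu$, and let $\pi(\theta\mid\y,\nu)$ be the posterior of the remaining parameter $\theta$ given $\nu$ and the data $\y$. The cut-Bayesian posterior is
\[
\pcut(d\nu,d\theta)=p_\nu(d\nu)\,\pi(d\theta\mid\y,\nu).
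\]
The task is to estimate $\pcut(g)$ for a function $g(\nu,\theta)$ with $|g|\le1$.

\subsection{SMC}\label{sec:smc}

Take target distributions $\mu_0,\dots,\mu_S$ with unnormalized densities $q_0,\dots,q_S$, and for each $s\ge1$ a $\mu_s$-invariant Markov kernel $K_s$. The weight function is $w_s\propto q_s/q_{s-1}$, set to zero where $q_{s-1}=0$. The sampler with $N$ particles and $t$ transitions per step runs as follows.
\begin{enumerate}
\item Draw $\theta_0^1,\dots,\theta_0^N$ independently from $\mu_0$.
\item For $s=1,\dots,S$, form the \emph{resampling distribution}
\[
\eta_s=\frac{\sum_{j=1}^N w_s(\theta_{s-1}^j)\,\delta_{\theta_{s-1}^j}}{\sum_{j=1}^N w_s(\theta_{s-1}^j)}.
\]
Independently for $i=1,\dots,N$, draw a parent from $\eta_s$ and apply $t$ steps of $K_s$ to it to obtain $\theta_s^i$.
\end{enumerate}
If all $N$ weights vanish, let $\eta_s$ be uniform on the particles; this convention plays no role. The warm mixing time of $K_s$ is
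\[
\tau_s(\gamma,2)=\min\bigl\{t:\ \|\xi K_s^t-\mu_s\|_{\mathrm{TV}}\le\gamma\text{ for every probability measure }\xi\le2\mu_s\bigr\}.
\]
Distance to stationarity does not increase with time, so the bound in this definition holds for every $t\ge\tau_s(\gamma,2)$.

\subsection{Cut-Bayes SMC Method}

The method of \citet{mathews2024} draws $\nu_0,\dots,\nu_S$ independently from $p_\nu$, runs the sampler with $\mu_s=\pi(\cdot\mid\y,\nu_s)$, and returns
\[
\gsmc=\frac1{S+1}\sum_{s=0}^S\frac1N\sum_{i=1}^N g(\nu_s,\theta_s^i).
\]
The kernels and $t$ may depend on $\nu_{0:S}$. Consecutive targets are compared by the divergence $\chi^2(\mu'\,\|\,\mu)=\mu\bigl((d\mu'/d\mu)^2\bigr)-1$, which is infinite unless $\mu'\ll\mu$.

\begin{assump}\label{assump:chi}
The constants $\cE_\alpha>1$ and $\delta_\alpha\in(0,1)$ satisfy
\[
\Prob\Bigl(\max_{1\le s\le S}\chi^2(\mu_s\,\|\,\mu_{s-1})\ge\cE_\alpha-1\Bigr)\le\delta_\alpha .
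\]
\end{assump}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,\frac14)$ and $\epsilon\in(0,1)$. Suppose that Assumption~\ref{assump:chi} holds and that
\begin{enumerate}
\item $N\ge18\,\cE_\alpha\log\bigl(\frac{6(S+1)}{\delta}\bigr)$,
\item $t\ge\max_{1\le s\le S}\tau_s\bigl(\frac{\delta}{6N(S+1)},2\bigr)$,
\item $S\ge\frac{2}{\epsilon^2}\log\bigl(\frac6\delta\bigr)$.
\end{enumerate}
Then for every $g$ with $|g|\le1$,
\[
\Prob\bigl(|\gsmc-\pcut(g)|\le\epsilon\bigr)\ge1-\delta-\delta_\alpha .
\]
\end{theorem}

Theorem~1 of \citet{mathews2024} is the same statement with $\max\{18\cE_\alpha,2/\epsilon^2\}$ in place of $18\cE_\alpha$, so it follows at once.

The proof is in Appendix~\ref{app:proof}. Given the past, the particles of generation $s$ are already independent, with common law $\eta_sK_s^t$. The only question is how much this law overestimates the $\mu_s$-mean of a few bounded functions. Each overestimate is at most $\eta_s(r)$ for a function $r\ge0$ of small $\mu_s$-mean. It is therefore enough to show that $\eta_s(r)$ is usually small whenever $\mu_s(r)$ is small, which is the content of Lemma~\ref{lem:warm}.

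\subsection{Tempered and Permuted SMC Sequences}

To bring consecutive targets closer together, \citet{mathews2024} also insert points between the draws $\nu_s$, or reorder the draws. One statement covers both devices, and contains their Corollary~1.

\begin{corollary}\label{cor:paths}
Fix $L\ge S$. Form $\nu^*_{0:L}$ by reordering $\nu_{0:S}$ and inserting $L-S$ further points, by any measurable rule that depends only on $\nu_{0:S}$. Run the sampler along $\nu^*_{0:L}$, and compute $\gsmc$ from the $S+1$ generations that belong to the original draws. Suppose that Assumption~\ref{assump:chi} and conditions 1 and 2 hold for the new sequence with $L$ in place of $S$, and that condition 3 holds for $S$. Then the conclusion of Theorem~\ref{thm:main} holds.
\end{corollary}

\section{Particle Dependence in a Gaussian Example}\label{sec:example}

It is natural to try to prove Theorem~\ref{thm:main} by showing that the particles are close in total variation to independent exact samples. Under the hypotheses of the theorem this can fail, even for a single generation.

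Let $\pi(\cdot\mid\y,\nu)=\mu=\mathcal N_d(0,I)$ for every $\nu$, so that Assumption~\ref{assump:chi} holds with $\cE_\alpha=2$ and any $\delta_\alpha$. Fix $S$ and $N$ satisfying conditions 1 and 3, and take
\[
K_s(x,\cdot)=K(x,\cdot)=\mathcal N_d\bigl(\rho x,(1-\rho^2)I\bigr),\qquad \rho=\frac{\delta}{6N(S+1)} .
\]
The kernel $K$ is $\mu$-reversible and multiplies Hermite polynomials of degree $n$ by $\rho^n$. A probability measure $\xi\le2\mu$ has density $1+v$ with $|v|\le1$ and $\mu(v)=0$, so
\[
\|\xi K-\mu\|_{\mathrm{TV}}\le\|Kv\|_{L^2(\mu)}\le\rho .
\]
Thus $t=1$ satisfies condition 2 in every dimension.

The weights are constant, so with probability $1-N!/N^N$ two particles of generation 1 share a parent. Let $d\to\infty$. By the law of large numbers, $\langle\theta_1^i,\theta_1^j\rangle/d\to\rho^2$ for such a pair, whereas the limit is $0$ for independent draws from $\mu$. The event $\{\max_{i\ne j}\langle\theta_1^i,\theta_1^j\rangle>\rho^2d/2\}$ then gives
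\[
\liminf_{d\to\infty}\bigl\|\mathrm{Law}(\theta_1^1,\dots,\theta_1^N)-\mu^{\otimes N}\bigr\|_{\mathrm{TV}}\ge1-\frac{N!}{N^N}.
\]
Hence the coupling used in Appendix~A of \citet{mathews2024} requires more than condition 2. A coupling of that kind is governed by $\int\|K_s^t(x,\cdot)-\mu_s\|_{\mathrm{TV}}\,\xi(dx)$, the quantity that defines the $\beta$-mixing time of \citet{lefay2026}. Theorem~\ref{thm:main} shows that the concentration bound is nevertheless true as originally stated.

\section{Conclusion and Discussion}\label{sec:conclusion}

Concentration of the cut-Bayes SMC estimator follows from one inductive inequality and one exponential moment bound. The moment bound treats the randomness of the cut parameters and of the particles together. This is what yields the constant $2$ in condition 3: splitting the error into two halves and applying Hoeffding's inequality to each gives the constant $8$ for functions with values in $[-1,1]$. It also removes the term $2/\epsilon^2$ from condition 1. For fixed $\cE_\alpha$, the total number of particles $N(S+1)$ required therefore falls from order $\epsilon^{-4}$ to order $\epsilon^{-2}$, up to logarithms.

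The argument relies on multinomial resampling and on targets that are chosen without looking at the particles. We have not treated other resampling schemes or adaptively chosen sequences.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{General Results for SMC Algorithms}\label{app:general}

In this subsection the targets, the kernels and $t$ are fixed. We assume that, for some $\cE\ge1$ and $0<\kappa\le e^{-3}$ and for all $1\le s\le S$,
\begin{equation}\label{eq:hyp}
\chi^2(\mu_s\,\|\,\mu_{s-1})\le\cE-1,\qquad N\ge18\,\cE\log(1/\kappa),\qquad t\ge\tau_s(\kappa/N,2).
\end{equation}
Put $Q_s=K_s^t$ for $s\ge1$. To include generation $0$, put $\eta_0=\mu_0$ and $Q_0(x,\cdot)=\mu_0$. Let $\E_s$ and $\Prob_s$ denote conditioning on the generations before $s$. These generations determine $\eta_0,\dots,\eta_s$, and under $\Prob_s$ the particles $\theta_s^1,\dots,\theta_s^N$ are independent with law $\eta_sQ_s$.

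\begin{lemma}\label{lem:warm}
For every $0\le m\le S$ and all bounded nonrandom functions $r_0,\dots,r_m\ge0$,
\[
\E\Bigl[1\wedge\sum_{s=0}^m\eta_s(r_s)\Bigr]\le\frac32\sum_{s=0}^m\mu_s(r_s)+3m\kappa .
\]
\end{lemma}

The mixing hypothesis enters only through the next lemma, a form of the usual covariance bound under strong mixing. Define $D_sf=(Q_sf-\mu_s(f))_+$.

\begin{lemma}\label{lem:mix}
If $0\le f\le c$, then for $0\le s\le S$,
\[
\E_s[f(\theta_s^i)]\le\mu_s(f)+\eta_s(D_sf)\qquad\text{and}\qquad\mu_s(D_sf)\le c\kappa/N .
\]
\end{lemma}

\begin{proof}
For the first bound, integrate $Q_sf\le\mu_s(f)+D_sf$ against $\eta_s$. For the second, let $A=\{Q_sf>\mu_s(f)\}$ and let $\xi$ have density $1-\mu_s(A)+\one_A$ with respect to $\mu_s$. Then $\xi$ is a probability measure and $\xi\le2\mu_s$. Since $Q_sf-\mu_s(f)$ has $\mu_s$-mean zero,
\[
\mu_s(D_sf)=\xi\bigl(Q_sf-\mu_s(f)\bigr)\le c\,\|\xi Q_s-\mu_s\|_{\mathrm{TV}}\le c\kappa/N.\qedhere
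\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
The case $m=0$ holds because $\eta_0=\mu_0$. Assume the lemma for some $m<S$, and let $r_0,\dots,r_{m+1}$ be given. We remove the last term of the sum at the price of a small increase in $r_m$.

Scale the weight as $w=d\mu_{m+1}/d\mu_m$, so that $\mu_m(w)=1$ and $\mu_m(w^2)\le\cE$. Define an event and two functions with values in $[0,1]$:
\[
B=\Bigl\{\sum_{i=1}^N w(\theta_m^i)<\frac{2N}{3}\Bigr\},\qquad h=1\wedge\frac{3\,w\,r_{m+1}}{2N},\qquad k=e^{-w/(3\cE)} .
\]
Outside $B$ the denominator of $\eta_{m+1}$ is at least $2N/3$. As $x\mapsto1\wedge x$ is subadditive on $[0,\infty)$,
\begin{equation}\label{eq:split}
1\wedge\eta_{m+1}(r_{m+1})\le\sum_{i=1}^N h(\theta_m^i)+\one_B .
\end{equation}
By Lemma~\ref{lem:mix}, the sum has $\E_m$-mean at most $\frac32\mu_{m+1}(r_{m+1})+N\eta_m(D_mh)$.

For $B$ we use the standard Chernoff argument for nonnegative variables \citep{maurer2003}. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\mu_m(k)\le1-\frac5{18\cE}$. Put $x=N\eta_m(D_mk)$. By Markov's inequality for $\prod_ik(\theta_m^i)$, Lemma~\ref{lem:mix} and \eqref{eq:hyp},
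\[
\Prob_m(B)\le e^{2N/(9\cE)}\Bigl(1-\frac5{18\cE}+\frac xN\Bigr)^N\le e^{-N/(18\cE)}e^{x}\le\kappa e^x .
\]
It follows that $\Prob_m(B)\le\kappa+x/3$. This is trivial for $x\ge3$, and for $0\le x\le3$ it holds because $\kappa e^x$ is convex and $\kappa e^3\le1$.

Inserting both estimates in \eqref{eq:split}, we get
\begin{equation}\label{eq:step}
\E_m\bigl[1\wedge\eta_{m+1}(r_{m+1})\bigr]\le\tfrac32\mu_{m+1}(r_{m+1})+\kappa+\eta_m(u),\qquad u=ND_mh+\tfrac N3D_mk .
\end{equation}
The function $u\ge0$ is bounded and nonrandom, and $\mu_m(u)\le4\kappa/3$ by Lemma~\ref{lem:mix}. The sum $X_m=\sum_{s=0}^m\eta_s(r_s)$ is determined by the generations before $m$, so \eqref{eq:step} gives
\begin{align*}
\E_m\bigl[1\wedge\bigl(X_m+\eta_{m+1}(r_{m+1})\bigr)\bigr]
&\le1\wedge\bigl(X_m+\E_m[1\wedge\eta_{m+1}(r_{m+1})]\bigr)\\
&\le\tfrac32\mu_{m+1}(r_{m+1})+\kappa+1\wedge\bigl(X_m+\eta_m(u)\bigr).
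\end{align*}
Take expectations and apply the induction hypothesis with $r_m+u$ in place of $r_m$. The additive constant grows by $\kappa+\frac32\mu_m(u)\le3\kappa$, as required.
\end{proof}

\subsection{Application to the Cut-Bayes Estimator}

We use Hoeffding's lemma \citep{hoeffding1963}: if $|Y|\le1$, then $\E[e^{a(Y-\E Y)}]\le e^{a^2/2}$ for all real $a$. The rest is the familiar exponential supermartingale argument \citep{azuma1967}, with Lemma~\ref{lem:warm} controlling the drift.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\kappa=\delta/(6(S+1))$. Then $\kappa<1/24<e^{-3}$, and so $N\ge54$. For each choice of sign, define
\[
\varphi^\pm=\exp\bigl\{\pm\epsilon\,(g-\pcut(g))-\epsilon^2\bigr\},\qquad
c_s^\pm=\mu_s\bigl(\varphi^\pm(\nu_s,\cdot)\bigr),\qquad
f_s^\pm=\varphi^\pm(\nu_s,\cdot)/c_s^\pm .
\]
Then $\mu_s(f_s^\pm)=1$ and $0\le f_s^\pm\le e^{2\epsilon}\le9$. Set
\[
r_s=D_sf_s^++D_sf_s^-,\qquad X=\sum_{s=0}^S\eta_s(r_s),\qquad
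Z^\pm=e^{-X}\prod_{s=0}^S\Bigl(\frac1N\sum_{i=1}^N\varphi^\pm(\nu_s,\theta_s^i)\Bigr).
\]
By the arithmetic--geometric mean inequality, the product is at least $\exp\{(S+1)(\pm\epsilon(\gsmc-\pcut(g))-\epsilon^2)\}$. So if $\pm(\gsmc-\pcut(g))>\epsilon$, then $Z^\pm\ge e^{-X}\ge1-(1\wedge X)$. Therefore
\begin{equation}\label{eq:three}
\Prob\bigl(|\gsmc-\pcut(g)|>\epsilon\bigr)\le\E[Z^+]+\E[Z^-]+\E[1\wedge X].
\end{equation}

Condition on $\nu_{0:S}$. The first bound of Lemma~\ref{lem:mix}, which does not use \eqref{eq:hyp}, gives
\[
\E_s[\varphi^\pm(\nu_s,\theta_s^i)]\le c_s^\pm\bigl(1+\eta_s(r_s)\bigr)\le c_s^\pm e^{\eta_s(r_s)} .
\]
Integrating out generations $S,S-1,\dots,0$ in turn yields $\E[Z^\pm\mid\nu_{0:S}]\le\prod_sc_s^\pm$. The factors $c_s^\pm$ are independent with mean $\pcut(\varphi^\pm)$, and this mean is at most $e^{-\epsilon^2/2}$ by Hoeffding's lemma. By condition 3,
\[
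\E[Z^\pm]\le e^{-(S+1)\epsilon^2/2}\le\delta/6 .
\]

Outside a set of $\nu_{0:S}$ of probability at most $\delta_\alpha$, \eqref{eq:hyp} holds with $\cE=\cE_\alpha$. For such $\nu_{0:S}$, Lemma~\ref{lem:mix} gives $\mu_s(r_s)\le18\kappa/N\le\kappa/3$, and Lemma~\ref{lem:warm} gives
\[
\E[1\wedge X\mid\nu_{0:S}]\le\tfrac12(S+1)\kappa+3S\kappa\le4(S+1)\kappa=2\delta/3 .
\]
Hence $\E[1\wedge X]\le2\delta/3+\delta_\alpha$, and the right side of \eqref{eq:three} is at most $\delta+\delta_\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:paths}]
Given $\nu_{0:S}$, the new sequence of targets is fixed. Repeat the proof over its $L+1$ generations with $\kappa=\delta/(6(L+1))$, replacing $\varphi^\pm$ by $1$ at the inserted points. Neither insertion nor reordering changes the product $\prod_sc_s^\pm$, so again $\E[Z^\pm]\le\delta/6$. Lemma~\ref{lem:warm} gives $\E[1\wedge X]\le4(L+1)\kappa+\delta_\alpha=2\delta/3+\delta_\alpha$.
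\end{proof}

\end{document}
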